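# The Price of Projection in Population Dynamics Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for population dynamics must play a probability vector, so its raw output is projected onto the simplex. The projected control affects every later cost, and those costs need not be convex in the raw output. Lu, Sun and Zhang (2025) approached this problem with the Minkowski projection and a surrogate loss. We ask which projections allow convexity to be restored from the realized cost alone, and by what factor the Lipschitz constant must then grow.

For $d\ge3$ categories and $\ell_1$-Lipschitz costs, the optimal factor is exactly the harmonic number $H_{d-1}=1+\frac12+\dots+\frac1{d-1}$. The Euclidean projection attains it with one explicit penalty, which works for all convex costs and all memory lengths. For the Minkowski projection, no convex surrogate of this kind exists once a cost depends on two controls.

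For costs that are Lipschitz in an arbitrary earthmover distance, we construct a penalty with factor $O(\log^3d)$. We also show that every penalty yields an online matching algorithm whose competitive ratio is at most its factor. As applications, we close a gap in the regret analysis of Lu, Sun and Zhang and obtain sublinear regret from bandit feedback.

## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019; Simchowitz et al., 2020) rests on one observation: if the controls are linear in the learned parameters, then the costs are convex in them. In population dynamics (Golowich et al., 2024), controls must also lie in the probability simplex. Under partial observations, the natural linear parameterization can violate this constraint.

Lu, Sun and Zhang (2025), henceforth LSZ, therefore execute a projection of the raw control and learn from a surrogate loss. This paper determines which projection such a scheme should use, and how much it must cost.

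**Problem setting.** Let $\Delta=\Delta^d$ be the probability simplex, with $d\ge3$ throughout. In the model of LSZ, the state $x_t\in\Delta$ and the observation $y_t\in\Delta^{d_y}$ follow

$$x_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ax_t+\alpha Bu_t\big]+\gamma_tw_t,\qquad y_t=Cx_t .$$

The column-stochastic matrices $A,B,C$ and the control power $\alpha\in[0,1]$ are known. The controller sees $y_t$ and $\gamma_t\in[0,1]$, plays $u_t\in\Delta$, and pays a convex cost $c_t(y_t,u_t)$. The disturbances $w_t\in\Delta$, their strengths and the costs are chosen obliviously.

The cost at time $t$ is thus a convex function $F_t(u_1,\dots,u_t)$. The learner proposes *raw controls* $v_t$ in the hyperplane $E=\{v\in\mathbb R^d:\sum_iv_i=1\}$ and executes $u_t=P(v_t)$. We want a surrogate that is convex in $(v_1,\dots,v_t)$ and agrees with $F_t$ on feasible controls. It should be computable from the raw controls and the single number $F_t(u_1,\dots,u_t)$.

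**Technical challenges.** Two difficulties arise, and both affect the analysis of LSZ.

- **Kinks at the boundary.** Lemma 5 of LSZ asserts that $\pi(v)f(v/\pi(v))$ is convex for nonnegative convex $f$, where $\pi$ is the gauge truncated below at 1. For $f(u)=u^2$ on $[-1,1]$, its slope drops from 2 to 1 at $v=1$. This is repairable by an additive term, as in Fokkema et al. (2024).
- **Memory.** The observation $y_t$ is affine in the *projected* controls, so its cost need not be convex in the raw ones. Observation 14 of LSZ, on which both of their regret proofs depend, overlooks this. We show that the obstruction is inherent in the Minkowski projection.

**Results and techniques.** We call the growth factor of the Lipschitz constant the *price*.

1. **Radial projections fail.** Neither the Minkowski projection nor clipping followed by renormalization admits a convex surrogate, at any price (Theorem 5).
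2. **The optimal price is $H_{d-1}$.** The Euclidean projection attains it with a penalty computed by one sort (Theorem 7). The lower bound allows any projection and any function of the realized cost, with no regularity assumption. Without memory, price 2 suffices.
3. **The price is polylogarithmic for every ground metric.** It is $O(\log^3d)$ for all earthmover distances (Theorem 10). The price of a penalty is also at least the optimal competitive ratio of fractional online matching (Theorem 11).
4. **Control.** The $\tilde O(\sqrt T)$ guarantees stated by LSZ hold for a modified algorithm, with $\tau^4d^8$ improved to $\tau^{3/2}\sqrt{dd_y}$ up to logarithms. The same surrogate gives $\tilde O(T^{2/3})$ regret when only realized costs are observed (Theorem 9).

**Related works.** The closest constructions are the gauge-based extensions of bandit convex optimization (Lattimore, 2024; Fokkema et al., 2024; Bakhtiari et al., 2026), which build on Mhammedi (2022). They treat losses without memory. Given gradients or the whole cost function, one can instead linearize (Cutkosky and Orabona, 2018) or extend by infimal convolution, but neither can be done from one realized value. Xu (2026) gives a general full-information reduction for control with unconstrained inputs.

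Our penalties are control functions of delta-convex mappings in the sense of Veselý and Zajíček (1989), with the added requirement that they vanish on the simplex. The composition arguments in Lemmas 3 and 12 come from that theory.

The harmonic lower bound adapts the adversary for paging (Fiat et al., 1991), viewed as chasing nested convex sets (Bubeck et al., 2020). Online metric matching has randomized ratios $O(\log^3n)$ (Meyerson et al., 2006) and $O(\log^2n)$ (Bansal et al., 2014) for $n$ servers. We borrow widely separated trees from the former and bounded-degree trees from Gupta and Lewi (2012). Our hard instance on the line is that of Peserico and Scquizzato (2021). To our knowledge, the link between matching and convex surrogates is new.

**Organization.** Section 2 introduces penalties and rules out radial projections. Section 3 determines the price of the simplex and applies it to control. Section 4 treats earthmover distances. All proofs are in the appendices.

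## 2 Projections and Penalties

Write $z(S)=\sum_{i\in S}z_i$, let $z_+$ and $z_-$ be the positive and negative parts of $z$, and let $\bar u=\mathbf 1/d$. Fix a norm $\|\cdot\|$ on zero-sum vectors, and let $\operatorname{dist}(v)$ be the distance from $v\in E$ to $\Delta$. In $\ell_1$, $\operatorname{dist}(v)=2\|v_-\|_1$.

**Motivation.** The simplest surrogate adds a fixed charge for each infeasible raw control. Our upper bounds have this form. To show that more elaborate formulas do not help in $\ell_1$, we prove lower bounds for a much larger class.

**Definitions.**

**Definition 1 (Penalty and price).** A *projection* is any map $P:E\to\Delta$ that fixes $\Delta$ pointwise. A *penalty* for $P$ is a function $h:E\to[0,\infty)$, zero on $\Delta$, such that $\langle g,P(\cdot)\rangle+h$ is convex for every 1-Lipschitz linear functional $g$. Its *price* is $\sup_{v\notin\Delta}h(v)/\operatorname{dist}(v)$.

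For a convex combination $v=\lambda v'+(1-\lambda)v''$, denote the Jensen gap of a map $q$ by $Jq=\lambda q(v')+(1-\lambda)q(v'')-q(v)$. By duality, the convexity requirement says exactly that

$$\|JP\|\le Jh\quad\text{for every convex combination.}\tag{1}$$

**Definition 2 (Correction).** A *test cost* is a function $F(u,z)=\langle g,u\rangle+\langle g',z\rangle$, where $g,g'\in[0,2]^d$ each have a zero coordinate. A *correction* for $P$ is any function $\Phi:E\times\Delta\times\mathbb R\to\mathbb R$ such that, for every test cost,

$$e_F(v,z)=\Phi\big(v,z,F(P(v),z)\big)$$

is convex on $E\times\Delta$ and equals $F$ on $\Delta\times\Delta$. Its *price* is the least $\Lambda\in[0,\infty]$ for which every $e_F$ is $\Lambda$-Lipschitz in $v$ with respect to $\ell_1$.

Test costs already occur when $\alpha=1$, $B=C=I$ and $\gamma_t=0$, since then $y_t=u_{t-1}$. They satisfy the cost assumption of LSZ with $L=1$.

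### 2.1 Key Properties

A penalty is defined through linear costs of one control, but it works for every convex cost with memory.

**Lemma 3 (Penalties give surrogates).** *Let $h$ be a penalty for $P$ of price at most $\Lambda$. Let $F(u_1,\dots,u_m)$ be convex on a product of simplices and $L_i$-Lipschitz in $u_i$. Then*

$$e_F(v_1,\dots,v_m)=F\big(P(v_1),\dots,P(v_m)\big)+\sum_iL_ih(v_i)$$

*is jointly convex and $\Lambda L_i$-Lipschitz in $v_i$. It is at least the realized cost, and it equals $F$ on feasible controls.*

In particular, an $\ell_1$ penalty gives the correction $\Phi(v,z,s)=s+h(v)$, at no greater price.

Conversely, every correction satisfies a weak form of (1). Let $R(v)=P(v)-v$ be the displacement.

**Lemma 4 (Chain inequality).** *Let $P$ have a correction of price $\Lambda\le\infty$, and let $\delta\in(0,1)$. There is a function $\varphi:E\to[0,\infty)$, zero on $\Delta$ and at most $\Lambda\operatorname{dist}$ elsewhere, such that*

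$$(1-\delta)\,\|R(v)-\lambda R(v')\|_1\le\lambda\varphi(v')-\varphi(v)$$

*whenever $v,v'\in E$, $0<\lambda\le\delta/2$, and $v\ge\lambda v'$ coordinatewise.*

### 2.2 Failure of Radial Projections

The Minkowski projection moves an infeasible point toward a fixed interior center until it reaches $\Delta$. Its direction therefore varies along a face. Lemma 4 charges for every change of direction, and a chain can alternate between two points of a face indefinitely.

**Theorem 5 (No correction for radial projections).** *The Minkowski projection, with any interior center, has no correction. Neither does the projection $v\mapsto v_+/\|v_+\|_1$.*

Memory is essential to this failure.

**Observation 6 (Costs without memory).** *If $f:\Delta\to[0,2L]$ is convex and $L$-Lipschitz in $\ell_1$, then $\|v_+\|_1f(v_+/\|v_+\|_1)+2L\|v_-\|_1$ is a convex $2L$-Lipschitz extension of $f$ to $E$.*

## 3 The Price of the Simplex

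**Theorem 7 (Optimal price in $\ell_1$).**

1. *The Euclidean projection onto $\Delta$ has a penalty of price at most $H_{d-1}$. Both can be computed in time $O(d\log d)$.*
2. *Every correction for every projection has price at least $H_{d-1}$.*

### 3.1 Our Construction

We allow a variable total mass, which Section 4 will need. For $z\in\mathbb R^k$, $\mu\ge0$, nonempty $S\subseteq[k]$ and $j\in[k]$, define

$$\theta_S=\frac{z(S)-\mu}{|S|},\qquad \vartheta_j=\max_{|S|\ge j}\theta_S,$$

$$\Psi(z,\mu)=(z-\vartheta_1\mathbf 1)_+,\qquad \psi(z,\mu)=2\sum_{j=1}^{k-1}(\vartheta_j-\vartheta_k).$$

The map $P^\star(v)=\Psi(v,1)$ is the usual thresholding formula for the Euclidean projection (see Duchi et al., 2008). Our penalty is

$$h^\star(v)=\psi(v,1)=2\sum_{j=1}^{d-1}\ \max_{|S|\ge j}\frac{v(S)-1}{|S|}.$$

**Lemma 8 (Thresholding).** *Let $\sigma=|z([k])-\mu|$.*

1. *$\Psi(z,\mu)$ has total mass $\mu$, and $\|\Psi(z,\mu)-z\|_1\le2\|z_-\|_1+\sigma$.*
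2. *$0\le\psi(z,\mu)\le2H_{k-1}(\|z_-\|_1+\sigma)$.*
3. *As functions of $\mu$, $\Psi$ is 1-Lipschitz into $\ell_1$ and $\psi$ is $2H_{k-1}$-Lipschitz.*
4. *$\|J\Psi\|_1\le J\psi$ for every convex combination of pairs $(z,\mu)$.*

### 3.2 Proof Overview

1. **Upper bound.** The Euclidean projection covers negative entries by taking equal amounts from all coordinates that can afford it. When one of $j$ such coordinates runs out, the projection has a kink of order one, while the convex threshold $\vartheta_1$ has a kink of order $1/j$. The functions $\vartheta_1,\dots,\vartheta_{j-1}$ all share this kink, so their sum compensates for it. Since $\vartheta_j\le\|v_-\|_1/j$, the total is harmonic.
2. **Lower bound.** Place a small deficit on one coordinate and empty the other coordinates one at a time. When $j$ remain, one of them covers at least $1/j$ of the deficit. Emptying it forces that share to move, and Lemma 4 charges for each move.

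### 3.3 Application to Control

Assume that each $c_t$ is jointly convex, takes values in $[0,4L]$, and is $L$-Lipschitz in $\ell_1$ in each argument. This includes the separable costs of LSZ.

We use their comparator class, absorbing constant factors into the controller matrices. A *simplex linear dynamical controller* $\pi$ starts from $s_1=\bar u$ and follows

$$s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_t\bar u,\qquad u_t=C_\pi s_t+D_\pi y_t ,$$

where both linear maps of $(s,y)$ send $\Delta\times\Delta^{d_y}$ into $\Delta$. Its output map and closed loop are

$$U(x,s)=C_\pi s+D_\pi Cx,\qquad \mathbb A(x,s)=\big((1-\alpha)Ax+\alpha BU(x,s),\ A_\pi s+B_\pi Cx\big).$$

For an integer $\tau\ge1$, the class $\Pi_\tau$ consists of the controllers for which $\mathbb A^\tau(\Delta\times\Delta)$ lies in an $\ell_1$ ball of radius $1/4$. It contains the $\tau$-mixing Markov policies $u_t=Ky_t$. Regret is total cost minus that of the best $\pi\in\Pi_\tau$.

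The signals and the parameterization also follow LSZ. Put

$$\bar\lambda_{t,i}=\prod_{j=1}^i(1-\gamma_{t-j}),\qquad G_{t,i}=\alpha(1-\alpha)^{i-1}\bar\lambda_{t,i}CA^{i-1}B .$$

The observation under the constant control $\bar u$ is computable as $o_t=y_t-\sum_{i=1}^{t-1}G_{t,i}(u_{t-i}-\bar u)$. Hence

$$F_t(u_{1:t})=c_t\Big(o_t+\sum_{i=1}^{t-1}G_{t,i}(u_{t-i}-\bar u),\ u_t\Big).$$

Let $\beta_n$ be the $\ell_1$ operator norm of $((1-\alpha)A)^n$ on zero-sum vectors. With $\nu_0=1$ and $\nu_i=\alpha\beta_{i-1}$, the function $F_t$ is $L\nu_i$-Lipschitz in $u_{t-i}$. Our surrogate is

$$E_t(v_{1:t})=F_t\big(P^\star(v_1),\dots,P^\star(v_t)\big)+L\sum_{i=0}^{t-1}\nu_ih^\star(v_{t-i}).$$

Let $N=\tau\lceil7\ln T\rceil$. The learning class $\mathcal M$ consists of tuples $M^{[0:N]}$ of $d\times d_y$ matrices in which $M^{[0]}$ is stochastic. For $i\ge1$, the columns of $M^{[i]}$ sum to zero and have $\ell_1$ norm at most $2\cdot4^{-\lfloor(i-1)/\tau\rfloor}$. Set

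$$v_t(M)=M^{[0]}o_t+\sum_{i=1}^{\min(N,t-1)}\bar\lambda_{t,i}M^{[i]}o_{t-i},\qquad e_t(M)=E_t\big(v_1(M),\dots,v_t(M)\big).$$

**Theorem 9 (Regret).** *Suppose that $\Pi_\tau$ is nonempty and $T\ge2$.*

1. *If $c_t$ is revealed after each step, play $u_t=P^\star(v_t(M_t))$ and update $M_t$ by projected online gradient descent on $e_t$. With the step size of Appendix C, the regret is $O\big(L\tau^{3/2}\log d\,\sqrt{dd_yT\log T}\big)$.*
2. *If only the number $c_t(y_t,u_t)$ is revealed, there is a controller with expected regret at most $L\cdot\mathrm{poly}(d,d_y,\tau,\log T)\cdot T^{2/3}$.*

We do not claim that these regret bounds are optimal.

## 4 Extending to Earthmover Costs

### 4.1 Motivation: Categories with a Geometry

Categories such as age groups or locations come with a metric $\rho$ on $[d]$. Costs are then naturally Lipschitz in the earthmover norm

$$\|z\|_\rho=\max\{\langle g,z\rangle:|g_i-g_j|\le\rho(i,j)\text{ for all }i,j\},$$

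which equals the least cost of transporting $z_+$ to $z_-$. The uniform metric with distance 2 gives $\ell_1$. For other metrics the Euclidean projection can be wasteful, because it covers a deficit from distant categories even when a neighbor has enough mass.

### 4.2 Our Results

Let $\Lambda(\rho)$ be the infimum of the price in $\|\cdot\|_\rho$ over all projections and penalties.

**Theorem 10 (Earthmover price).** *For every metric on $d$ points, $\Lambda(\rho)=O(\log^3d)$. For the line $\rho(i,j)=|i-j|$, the price $\Lambda(\rho)$ is $O(\log d)$ and $\Omega(\sqrt{\log d})$.*

The lower bound comes from *fractional online matching*. A supply $b\in\mathbb R_+^d$ is given, and nonzero requests $r_1,r_2,\ldots\in\mathbb R^d_+$ arrive, with total mass less than that of $b$. On seeing $r_n$, the algorithm irrevocably chooses a portion $s_n$ of the unused supply with the same mass and pays $\|r_n-s_n\|_\rho$. It is $\Lambda$-competitive if it always pays at most $\Lambda$ times the offline optimum.

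**Theorem 11 (Penalties solve online matching).** *A penalty of price $\Lambda$ in $\|\cdot\|_\rho$ yields a deterministic $\Lambda$-competitive algorithm for fractional online matching on $\rho$.*

### 4.3 New Technical Ingredients

A *hierarchy* of degree $k\ge2$ is a sequence of partitions $\mathcal P_0=\{[d]\},\mathcal P_1,\dots,\mathcal P_m$ ending in singletons, in which each cell splits into at most $k$ cells at the next level. Given positive weights $\omega_\ell$, define

$$z^{(\ell)}=(z(S))_{S\in\mathcal P_\ell},\qquad\|z\|_{\mathcal T}=\sum_{\ell=1}^m\omega_\ell\|z^{(\ell)}\|_1 .$$

We project from the top down, using $\Psi$ to divide each cell's mass among its children. Each level amplifies earlier Jensen gaps by at most $1+2H_{k-1}$. Weights that decay faster than this absorb the amplification.

**Lemma 12 (Separated hierarchies).** *If $\omega_\ell\ge(2+4H_{k-1})\,\omega_{\ell+1}$ for all $\ell<m$, then some projection has a penalty of price at most $8H_{k-1}$ in $\|\cdot\|_{\mathcal T}$, regardless of the depth $m$.*

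Condition (1) is preserved by averaging, so random tree embeddings transfer this bound to general metrics.

## 5 Conclusion

Once controls enter a dynamical system, the choice of projection decides whether convexity can be restored from realized costs. The Minkowski projection does not allow it, while the Euclidean projection does so at the optimal price $H_{d-1}$.

Our earthmover bounds are not tight. The worst price over $d$-point metrics lies between $H_{d-1}$ and $O(\log^3d)$. We do not know whether $\Lambda(\rho)$ is always within a constant factor of the optimal ratio for fractional online matching.

## Appendix A. Omitted Proofs from Section 2

### A.1 Proof of Lemma 3

Let $v_i=\lambda v_i'+(1-\lambda)v_i''$ for all $i$. The point $P(v_i)$ differs from $\lambda P(v_i')+(1-\lambda)P(v_i'')$ by the corresponding gap $J_iP$. Lipschitzness and convexity of $F$ give

$$F\big(P(v_i)_i\big)\le\lambda F\big(P(v'_i)_i\big)+(1-\lambda)F\big(P(v''_i)_i\big)+\sum_iL_i\|J_iP\| .$$

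By (1), the last sum is at most $\sum_iL_iJ_ih$. Rearranging proves convexity.

Now fix every argument but the $i$-th, and call the resulting convex function $q$. Since $F$ is bounded, $q(v+sz)\le\mathrm{const}+\Lambda L_is\|z\|$ for $s\ge0$. Convexity then gives

$$q(v+z)-q(v)\le\limsup_{s\to\infty}\frac{q(v+sz)-q(v)}s\le\Lambda L_i\|z\|.$$

The remaining claims hold because $h\ge0$ and $h$ vanishes on $\Delta$. ∎

### A.2 Proof of Lemma 4

Let $s_0=2-\delta$ and

$$z^0=(1-\tfrac\delta2)e_1+\tfrac\delta2e_2,\qquad z^1=\tfrac\delta2e_1+(1-\tfrac\delta2)e_2 .$$

Define $\varphi_j(v)=\Phi(v,z^j,s_0)-s_0$ and $\varphi=(\varphi_0+\varphi_1)/2$.

The test cost with $g=0$ and $g'=s_0(e_1+e_2)$ has $e_F(v,z^j)=s_0+\varphi_j(v)$. Hence $\varphi$ vanishes on $\Delta$ and is at most $\Lambda\operatorname{dist}$ elsewhere.

Take $v,v',\lambda$ as in the statement, and fix $j\in\{0,1\}$. Let $I$ be the set of positive coordinates of the zero-sum vector $R(v)-\lambda R(v')$, and put $g=2(1-\delta)\mathbf 1_I$. Then $g$ has a zero coordinate, and

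$$\langle g,R(v)-\lambda R(v')\rangle=(1-\delta)\|R(v)-\lambda R(v')\|_1 .$$

The numbers $a_j=s_0-\langle g,P(v)\rangle$ and $a_{1-j}=s_0-\langle g,P(v')\rangle$ lie in $[\delta,2-\delta]$. Consequently

$$g_1'=\frac{(1-\delta/2)a_0-(\delta/2)a_1}{1-\delta},\qquad g_2'=\frac{(1-\delta/2)a_1-(\delta/2)a_0}{1-\delta}$$

lie in $[0,2]$. Set the other coordinates of $g'$ to zero. Then $\langle g',z^0\rangle=a_0$ and $\langle g',z^1\rangle=a_1$, so the resulting test cost satisfies

$$F(P(v),z^j)=F(P(v'),z^{1-j})=s_0 .$$

The function $e_F-F$ is convex on $E\times\Delta$ and zero on $\Delta\times\Delta$. Its value at $(v,z^j)$ is $\varphi_j(v)+\langle g,R(v)\rangle$, and similarly at $(v',z^{1-j})$.

Since $\lambda\le\delta/2$, we have $z^j\ge\lambda z^{1-j}$. Thus $(v,z^j)$ is a convex combination of $(v',z^{1-j})$, with weight $\lambda$, and a point of $\Delta\times\Delta$. It follows that

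$$\varphi_j(v)+\langle g,R(v)\rangle\le\lambda\big(\varphi_{1-j}(v')+\langle g,R(v')\rangle\big).$$

Averaging over $j$ proves the chain inequality. Applying it with $v=\bar u$ and small $\lambda$ shows that $\varphi(v')\ge0$ for every $v'$. ∎

### A.3 Proof of Theorem 5

Let $a_n=\frac23e_1+\frac13e_2$ for even $n\ge0$ and $a_n=\frac13e_1+\frac23e_2$ for odd $n$. These are boundary points of $\Delta$, because $d\ge3$. Let $c$ be the center of the Minkowski projection, or let $c=e_d$ for renormalization. With $\lambda=1/6$, define

$$v_n=a_n+\lambda^n(a_n-c).$$

In both cases $P(v_n)=a_n$, so $R(v_n)=\lambda^n(c-a_n)$. Moreover,

$$v_{n+1}-\lambda v_n=(1+\lambda^{n+1})a_{n+1}-\lambda(1+\lambda^n)a_n\ge0 .$$

If a correction existed, Lemma 4 with $\delta=1/2$ would give

$$\frac{\varphi(v_n)}{\lambda^n}-\frac{\varphi(v_{n+1})}{\lambda^{n+1}}\ge\frac12\|a_n-a_{n+1}\|_1=\frac13$$

for every $n$. This is impossible, since $\varphi$ is finite and nonnegative. ∎

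### A.4 Proof of Observation 6

On nonzero nonnegative vectors, $q(z)=\|z\|_1\big(f(z/\|z\|_1)+2L\big)$ is convex, being the perspective of a convex function. Adding $\epsilon$ to one coordinate moves $z/\|z\|_1$ by at most $2\epsilon/(\|z\|_1+\epsilon)$. Since $f$ is nonnegative and $L$-Lipschitz, $q$ is therefore nondecreasing in each coordinate.

The proposed extension equals $q(v_+)-2L$. It is convex because each coordinate of $v_+$ is convex. It is at most $2L+2L\operatorname{dist}(v)$, so the growth argument of A.1 gives the Lipschitz bound. ∎

## Appendix B. Proof of Theorem 7

### B.1 Proof of Lemma 8

Let $S^\star$ attain the maximum defining $\vartheta_1$. Every set $S$ satisfies $\sum_{i\in S}(z_i-\vartheta_1)\le\mu$, with equality at $S^\star$. Thus $S^\star$ maximizes this sum. It follows that $z_i\ge\vartheta_1$ on $S^\star$, that $z_i\le\vartheta_1$ elsewhere, and that $\Psi$ has mass $\mu$.

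**Part 1.** If $\vartheta_1\le0$, then $\Psi\ge z$ and $\|\Psi-z\|_1=\sigma$. Otherwise $(\Psi-z)_+=z_-$, so $(\Psi-z)_-$ has mass at most $\|z_-\|_1+\sigma$.

**Parts 2 and 3.** Clearly $\vartheta_j\ge\vartheta_k$. For $|S|\ge j$,

$$\theta_S-\vartheta_k=-\frac{z([k]\setminus S)}{|S|}+\big(z([k])-\mu\big)\Big(\frac1{|S|}-\frac1k\Big).$$

This expression is at most $(\|z_-\|_1+\sigma)/j$ and is $(1/j)$-Lipschitz in $\mu$. Maximizing over $S$ and summing over $j$ proves both claims about $\psi$. Finally, $\Psi$ is coordinatewise nondecreasing in $\mu$ and has mass $\mu$, so it is 1-Lipschitz in $\mu$.

**Part 4.** Let $z_{(j)}$ be the $j$-th largest coordinate. We first show that

$$\min(z_{(j)},\vartheta_1)\le\vartheta_j .\tag{2}$$

For $j\le|S^\star|$ we have $\vartheta_j=\vartheta_1$. For larger $j$, form $S$ by adding the $j-|S^\star|$ largest remaining coordinates to $S^\star$. Then $j\theta_S\ge|S^\star|\vartheta_1+(j-|S^\star|)z_{(j)}$, which proves (2).

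Fix $I\subseteq[k]$. We claim that

$$\sum_{i\in I}\Psi_i+\sum_{j=1}^k\vartheta_j=\max_{S\ne\emptyset}\Big\{z(I\cap S)+|S\setminus I|\,\theta_S+\sum_{j>|S|}\vartheta_j\Big\}.\tag{3}$$

For $S=S^\star$ the expression in braces equals the left side. Indeed, $\sum_{i\in I}\Psi_i=z(I\cap S^\star)-|I\cap S^\star|\vartheta_1$, and $\vartheta_j=\theta_{S^\star}$ for $j\le|S^\star|$.

For any other $S$, put $n=|I\cap S|$. The identity $z_i=\Psi_i+\min(z_i,\vartheta_1)$ and (2) give

$$z(I\cap S)\le\sum_{i\in I}\Psi_i+\sum_{j\le n}\vartheta_j .$$

The definition of $\vartheta_j$ gives $|S\setminus I|\,\theta_S\le\sum_{n<j\le|S|}\vartheta_j$. Adding these two bounds proves (3).

Each $\theta_S$ is linear in $(z,\mu)$ and each $\vartheta_j$ is convex, so the right side of (3) is convex. For $g=2\cdot\mathbf 1_I-\mathbf 1$, the function $\langle g,\Psi\rangle+\psi$ is twice (3) minus the linear function $\mu+2k\vartheta_k$. It is therefore convex for every $g\in\{\pm1\}^k$, which gives $\|J\Psi\|_1\le J\psi$. ∎

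### B.2 The Upper Bound

Apply Lemma 8 with $k=d$, $z=v\in E$ and $\mu=1$, so that $\sigma=0$. Part 1 shows that $P^\star$ is a projection, and Part 4 gives (1). Part 2 gives $0\le h^\star\le H_{d-1}\operatorname{dist}$. After sorting $v$, all the $\vartheta_j$ follow from prefix sums and suffix maxima. ∎

### B.3 The Lower Bound

Take a correction of finite price $\Lambda$. Fix $\delta\in(0,1)$, and put $\lambda=\min\{\delta/2,1/(2d)\}$ and $\epsilon_k=\lambda^{k-1}$.

We will choose sets $[d-1]=S_{d-1}\supset\dots\supset S_1$ with $|S_k|=k$. Define $v_d=\bar u$ and

$$v_k=\frac{1+\epsilon_k}{k}\mathbf 1_{S_k}-\epsilon_ke_d\quad(k<d),\qquad r_k=R(v_k)/\epsilon_k .$$

For $k<d$, the vector $r_k$ sums to zero. Since $P(v_k)\ge0$, it is nonnegative outside $S_k$, and its last coordinate is at least 1. Hence some $i\in S_k$ has $r_k(i)\le-1/k$.

For $2\le k<d$, remove such an $i$ to obtain $S_{k-1}$. Then $r_{k-1}(i)\ge0$. Both vectors sum to zero, so

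$$\|r_k-r_{k-1}\|_1\ge2/k .$$

Also $r_d=0$, so $\|r_d-r_{d-1}\|_1\ge2$.

We have $v_k\ge\lambda v_{k-1}$ for $2\le k\le d$. On $S_{k-1}$ this follows from $1/d\ge2\lambda$, on the last coordinate from $\epsilon_k=\lambda\epsilon_{k-1}$, and elsewhere $v_{k-1}$ is zero. Lemma 4 therefore gives

$$(1-\delta)\|r_k-r_{k-1}\|_1\le\frac{\varphi(v_{k-1})}{\epsilon_{k-1}}-\frac{\varphi(v_k)}{\epsilon_k}.$$

Summing over $k$ yields $2(1-\delta)H_{d-1}\le\varphi(v_1)\le\Lambda\operatorname{dist}(v_1)=2\Lambda$. Let $\delta\to0$. ∎

## Appendix C. Proof of Theorem 9

Write $H=H_{d-1}$. By Lemma 3 and Theorem 7, $E_t$ is convex, is $LH\nu_i$-Lipschitz in $v_{t-i}$, and is at least the realized cost. In particular, $e_t$ is convex.

### C.1 Bounding the Memory

Take any $\pi\in\Pi_\tau$ and put $a=(1-\alpha)^\tau$. For $p\in\Delta$, the first block of $\mathbb A^\tau(p,\bar u)$ has the form $aA^\tau p+(1-a)r_p$ with $r_p\in\Delta$. Mixing gives $a\|A^\tau(p-q)\|_1\le\frac12+2(1-a)$ for all $p,q\in\Delta$. Hence $\beta_\tau\le\min\{a,\frac54-a\}\le\frac58$.

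The sequence $\beta_n$ is submultiplicative and at most $(1-\alpha)^n$, so

$$\sum_{i>n}\nu_i\le\beta_n\le(5/8)^{\lfloor n/\tau\rfloor}.$$

Consequently,

$$\sum_{i\ge0}\nu_i\le2,\qquad\sum_{i\ge0}i\nu_i\le3\tau,\qquad\sum_{i>N}\nu_i\le T^{-3}.\tag{4}$$

### C.2 Approximation of the Comparator

Fix $\pi\in\Pi_\tau$. Let $\mathcal D=(\Delta\times\Delta)-(\Delta\times\Delta)$, the set of pairs of zero-sum vectors that each have $\ell_1$ norm at most 2. Then $\mathbb A\mathcal D\subseteq\mathcal D$, $\mathbb A^\tau\mathcal D\subseteq\frac14\mathcal D$, and $U\mathcal D\subseteq\Delta-\Delta$.

Define a matrix $Q$ by its action on $o\in\Delta^{d_y}$:

$$Qo=\big(\alpha B(C_\pi\bar u+D_\pi o-\bar u),\ A_\pi\bar u+B_\pi o-\bar u\big)\in\mathcal D .$$

Let $x_t^0$ be the state under the constant control $\bar u$, and let $\zeta_t=(x_t^\pi-x_t^0,\ s_t-\bar u)$. Then $\zeta_1=0$ and $\zeta_{t+1}=(1-\gamma_t)(\mathbb A\zeta_t+Qo_t)$. Unrolling gives

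$$u_t^\pi=(C_\pi\bar u\mathbf 1^\top+D_\pi)o_t+\sum_{i=1}^{t-1}\bar\lambda_{t,i}U\mathbb A^{i-1}Q\,o_{t-i}.$$

By the three inclusions, the first $N+1$ matrices in this expansion form an element $M^\pi\in\mathcal M$. The omitted terms have total norm at most $3\tau T^{-3}$. Lipschitzness of $E_t$ and (4) give

$$\sum_{t=1}^Te_t(M^\pi)\le\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi)+6LH\tau .\tag{5}$$

### C.3 Full Information

By Cauchy–Schwarz, $\|v_t(M)-v_t(M')\|_1\le\sqrt{d(N+1)}\,\|M-M'\|_F$. Put $G=LH\sqrt{d(N+1)}$. By (4), $e_t$ is $2G$-Lipschitz on the affine hull of $\mathcal M$, within which we take subgradients. Every $M\in\mathcal M$ has $\|M\|_F^2\le6d_y\tau$.

With step size $\eta$, the standard bound for online gradient descent (Zinkevich, 2003) reads

$$\sum_t\big(e_t(M_t)-e_t(M^\pi)\big)\le\frac{12d_y\tau}{\eta}+2\eta G^2T .$$

Since $\|M_t-M_{t-i}\|_F\le2\eta Gi$, (4) also gives

$$c_t(y_t,u_t)\le E_t\big(v_1(M_1),\dots,v_t(M_t)\big)\le e_t(M_t)+6\tau\eta G^2 .$$

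Choose $\eta=\sqrt{d_y/T}/G$. Together with (5), the regret is at most $20\tau G\sqrt{d_yT}+6LH\tau$. ∎

### C.4 Bandit Feedback

We use Theorem 1 of Fokkema et al. (2024). For any fixed sequence of $n$ convex losses from a $k$-dimensional convex body to $[0,1]$, their bandit algorithm has regret at most $k^{3.5}\sqrt n\,\mathrm{polylog}(n,k,1/\delta)$ with probability $1-\delta$. On $\mathcal M$ its expected regret is thus at most $\varrho\sqrt n$, where $\varrho=\mathrm{poly}(d,d_y,\tau,\log T)$.

Following Arora et al. (2012), hold the parameter fixed at $M_j$ during the $j$-th block of $b=N+\lceil T^{1/3}\rceil$ steps. There are $n=\lfloor T/b\rfloor$ full blocks, and any leftover steps are played arbitrarily. Let $I_j$ be block $j$ without its first $N$ steps.

Every $v_t(M)$ is within distance $3\tau$ of $\Delta$, so all surrogate values lie in $[0,W]$, where $W=10LH\tau$. Define

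$$\ell_j(M)=\frac1{bW}\sum_{t\in I_j}e_t(M),\qquad\hat\ell_j=\frac1{bW}\sum_{t\in I_j}E_t(v_{1:t}),$$

where $v_{1:t}$ are the raw controls actually proposed. The convex functions $\ell_j$ do not depend on the controller's choices. The number $\hat\ell_j$ is observable, since it consists of realized costs and known penalties.

For $t\in I_j$, we have $v_{t-i}=v_{t-i}(M_j)$ when $i\le N$. Older raw controls differ from $v_{t-i}(M_j)$ by at most $8\tau$. By (4), $|\hat\ell_j-\ell_j(M_j)|\le T^{-3}$.

Feed the bandit algorithm $(\hat\ell_j+\xi_j)/2$, with independent $\xi_j$ uniform on $[0,1]$. Compare this with an ideal run that is fed $(\ell_j(M_j)+\xi_j)/2$. Conditionally on the $\xi_j$, the ideal run faces a fixed sequence of convex losses with values in $[0,1]$, so the cited bound applies to it.

While the two histories agree, their next feedback distributions differ by at most $T^{-3}$ in total variation. The runs can therefore be coupled to agree with probability at least $1-nT^{-3}$. In the actual run, this gives

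$$\mathbb E\sum_j\big(\hat\ell_j-\ell_j(M^\pi)\big)\le2\varrho\sqrt n+2/T .$$

The steps outside the sets $I_j$ cost at most $4L(nN+b)$ in total. Using $e_t\ge0$ and (5), the expected regret is at most

$$bW(2\varrho\sqrt n+2/T)+4L(nN+b)+6LH\tau .$$

The claim follows from $n\le T^{2/3}$ and $b\sqrt n\le\sqrt{N+2}\;T^{2/3}$. ∎

## Appendix D. Omitted Proofs from Section 4

### D.1 Proof of Lemma 12

Write $H=H_{k-1}$. We define probability vectors $p_\ell(v)$ on $\mathcal P_\ell$, starting from $p_0=1$. For a cell $S\in\mathcal P_{\ell-1}$, let $z_S$ list the masses that $v$ gives its children. Set

$$p_\ell|_{\text{children of }S}=\Psi\big(z_S,p_{\ell-1}(S)\big),\qquad \psi_\ell(v)=\sum_{S\in\mathcal P_{\ell-1}}\psi\big(z_S,p_{\ell-1}(S)\big).$$

Let $P=p_m$ and $h=2\sum_\ell\omega_\ell\psi_\ell\ge0$. Each step preserves the mass of each cell, so $P(v)^{(\ell)}=p_\ell(v)$.

**Step 1: the size of the penalty.** Let $D_\ell=\|(v^{(\ell)})_-\|_1$ and $a_\ell=\|p_\ell-v^{(\ell)}\|_1$, so that $a_0=0$. Parts 1 and 2 of Lemma 8 give

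$$a_\ell\le a_{\ell-1}+2D_\ell,\qquad\psi_\ell\le2H(D_\ell+a_{\ell-1})\le4H\sum_{j\le\ell}D_j .$$

In particular, $P$ fixes $\Delta$. We have $\sum_{\ell\ge j}\omega_\ell\le2\omega_j$, and $\|v^{(j)}-u^{(j)}\|_1\ge2D_j$ for every $u\in\Delta$. Therefore

$$h(v)\le16H\sum_j\omega_jD_j\le8H\min_{u\in\Delta}\|v-u\|_{\mathcal T}.$$

**Step 2: the Jensen gap.** Fix $v=\lambda v'+(1-\lambda)v''$, and put $\epsilon_\ell=\|Jp_\ell\|_1$, so that $\epsilon_0=0$.

Apply Part 4 of Lemma 8 in every cell of $\mathcal P_{\ell-1}$, to the inputs arising from $v'$ and $v''$. The averaged inputs have the correct vectors $z_S$. Their parent masses are $\lambda p_{\ell-1}(v')+(1-\lambda)p_{\ell-1}(v'')$, which differ from $p_{\ell-1}(v)$ by $\epsilon_{\ell-1}$ in $\ell_1$.

By Part 3, replacing these masses with $p_{\ell-1}(v)$ changes the output by at most $\epsilon_{\ell-1}$ and the sum of the $\psi$ terms by at most $2H\epsilon_{\ell-1}$. Hence

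$$\epsilon_\ell\le J\psi_\ell+(1+2H)\epsilon_{\ell-1}.$$

Multiply by $\omega_\ell$ and sum. The separation of the weights gives

$$\sum_\ell\omega_\ell\epsilon_\ell\le\tfrac12Jh+\tfrac12\sum_\ell\omega_\ell\epsilon_\ell .$$

The left side is $\|JP\|_{\mathcal T}$, so (1) holds. ∎

### D.2 Proof of Theorem 11

Let $z_n=b-\sum_{i\le n}r_i$, with total mass $m_n>0$. Define

$$p_n=m_nP(z_n/m_n),\qquad V_n=m_nh(z_n/m_n).$$

Then $p_0=b$ and $V_0=0$. The point $z_{n-1}/m_{n-1}$ is a convex combination of $z_n/m_n$ and the feasible point $r_n/\|r_n\|_1$. Multiplying (1) by $m_{n-1}$ gives

$$\|p_n+r_n-p_{n-1}\|_\rho\le V_n-V_{n-1}.$$

The algorithm maintains the unused supply $f_n$, with $f_0=b$. On request $r_n$, it computes an optimal transport plan from $f_{n-1}$ to $p_n+r_n$. It splits this plan proportionally at each destination into a part delivering $p_n$ and a part delivering $r_n$. The sources of the two parts are $f_n$ and $s_n$, respectively. Then

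$$\|f_n-p_n\|_\rho+\|s_n-r_n\|_\rho\le\|f_{n-1}-p_n-r_n\|_\rho\le\|f_{n-1}-p_{n-1}\|_\rho+V_n-V_{n-1}.$$

Summing shows that the first $n$ requests cost at most $V_n$.

Suppose an optimal offline solution uses total supply $s\le b$. Then $(b-s)/m_n\in\Delta$, and so

$$V_n\le\Lambda\|z_n-(b-s)\|_\rho=\Lambda\Big\|s-\sum_{i\le n}r_i\Big\|_\rho\le\Lambda\cdot\mathrm{OPT}.\qquad∎$$

### D.3 Proof of Theorem 10

**Step 1: averaging.** Suppose that a finitely supported random hierarchy satisfies the hypothesis of Lemma 12, together with two further conditions:

- Every cell of $\mathcal P_{\ell-1}$ has $\rho$-diameter at most $\omega_\ell$.
- $\mathbb E\|e_i-e_j\|_{\mathcal T}\le\Gamma\rho(i,j)$ for all $i,j$.

We claim that $\Lambda(\rho)\le8H_{k-1}\Gamma$.

Choose a representative in each cell. For a 1-Lipschitz $g$, let $g_\ell$ be constant on each cell of $\mathcal P_\ell$, with the value that $g$ takes at its representative. For zero-sum $z$, the first condition gives

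$$\langle g,z\rangle=\sum_{\ell=1}^m\langle g_\ell-g_{\ell-1},z\rangle\le\|z\|_{\mathcal T}.$$

Thus $\|z\|_\rho\le\|z\|_{\mathcal T}$. Applying the second condition to an optimal transport plan gives $\mathbb E\|z\|_{\mathcal T}\le\Gamma\|z\|_\rho$.

Average the pairs from Lemma 12, setting $P=\mathbb EP_{\mathcal T}$ and $h=\mathbb Eh_{\mathcal T}$. Then $P$ is a projection, and

$$\|JP\|_\rho\le\mathbb E\|JP_{\mathcal T}\|_{\mathcal T}\le Jh .$$

Moreover, $h(v)\le8H_{k-1}\Gamma\|v-u\|_\rho$ for every $u\in\Delta$. This proves the claim.

**Step 2: general metrics.** By Fakcharoenphol, Rao and Talwar (2004), every $d$-point metric $\rho$ admits a finitely supported random ultrametric $\rho'\ge\rho$ with $\mathbb E\rho'(i,j)\le O(\log d)\rho(i,j)$.

Take $k=d$, $\kappa=2+4H_{d-1}$ and $\omega_\ell=\kappa^{1-\ell}\max\rho'$. Let $\mathcal P_\ell$ consist of the classes of the equivalence relation $\rho'\le\omega_{\ell+1}$, stopping once all classes are singletons. The diameter condition holds by construction.

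If $i$ and $j$ are first separated at level $\ell$, then $\|e_i-e_j\|_{\mathcal T}\le4\omega_\ell\le4\kappa\rho'(i,j)$. Hence $\Gamma=O(\log^2d)$ and $\Lambda(\rho)=O(\log^3d)$.

**Step 3: upper bound on the line.** Take $k=16$, noting that $2+4H_{15}<16$. Let $m=\lceil\log_{16}d\rceil+1$ and $\omega_\ell=16^{m-\ell+1}$.

For $\ell\ge1$, cut $[d]$ along a grid of spacing $16^{m-\ell}$. All the grids share one shift, uniform modulo $16^{m-1}$. The diameter condition holds, and adjacent points are separated at level $\ell$ with probability $16^{\ell-m}$. Hence $\Gamma=32m=O(\log d)$ suffices.

**Step 4: lower bound on the line.** We check that the instance of Peserico and Scquizzato (2021) remains hard for fractional algorithms. Let $m=\lfloor\log_2d\rfloor$ and $n=2^m$, and put unit supply on each point of $[n]$. In round $\ell=1,\dots,m$, request one unit at an independent uniform point of each dyadic interval of length $2^\ell$. The total request is $n-1$.

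Round $\ell$ requests $n/2^\ell$ units, and $2n/2^\ell$ units are unused when it begins. For $\ell\ge4$, a given point is at distance less than $2^{\ell-4}$ from some request of this round with probability at most $1/8$. So in expectation at least three quarters of the round's demand travels distance at least $2^{\ell-4}$. Every online algorithm therefore pays at least $3n(m-3)/64$ in expectation.

Offline, use $1-1/n$ of the supply at every point. If $X_x$ counts the requests in $[1,x]$, this costs $\sum_{x<n}|X_x-\mathbb EX_x|$. In each round, at most one interval contributes randomness to $X_x$, so $\operatorname{Var}X_x\le m/4$. The expected offline cost is thus at most $n\sqrt m/2$.

By Theorem 11, $\Lambda(\rho)\ge3(m-3)/(32\sqrt m)=\Omega(\sqrt{\log d})$. ∎
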